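# Dimensions and Degeneracy Degrees of Optimal Faces: A Short Self-Contained Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of a theorem of Tijssen and Sierksma: if a primal-dual pair of real linear programming models has optimal solutions, then the degeneracy degree of either optimal face equals the dimension of the other. We take an optimal solution with as few binding constraints as possible, and consider the space $W$ of linear dependencies among the objective and those constraints. Both numbers turn out to be $\dim(W)-1$. The proof needs only linear algebra and the existence of a shortest vector in the convex hull of finitely many points. It uses no pivoting, and does not assume Farkas' Lemma, strong duality, or strict complementarity. Models with equalities and free variables are covered, and so is the version of the theorem for a given Balinski-Tucker Tableau.

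**Keywords:** Linear Programming, Degeneracy, Optimal Faces, Strict Complementarity.

## 1. Introduction

The theorem studied here concerns the canonical pair

Primal LP-model: $\max\{c^Tx \mid Ax\le b;\ x\ge 0\}$,

Dual LP-model: $\min\{b^Ty \mid A^Ty\ge c;\ y\ge 0\}$,

where $A$ is a real $m\times n$ matrix. Terminology on polyhedra is that of Schrijver [7]. Tijssen & Sierksma [9, Theorems 4.1 and 4.2] showed that, when optimal solutions exist, the degeneracy degree of each optimal face is the dimension of the other. Their proof rests on the simplex tableaus of Balinski & Tucker [2]. One can also start from the strict complementarity theorem of Goldman & Tucker [3], but that theorem already contains the difficulty. The proof below starts from the definitions.

Section 2 recalls these definitions. Section 3 contains the proof, all of whose work is done in the three steps of Theorem 3.1. In Section 4 the tableau version is deduced. In Section 5 we credit the ideas used and compare the proof with earlier ones.

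## 2. Degeneracy degrees

Let $P$ be a finite collection of linear inequalities and equalities in $n$ variables. Sign restrictions on variables count as members of $P$. A constraint is *binding* at a point if it holds there with equality, and binding on a set if it is binding at each point of that set.

For a nonempty face $F$ of the polyhedron defined by $P$, let $b(F,P)$ be the number of constraints binding on $F$, and let $\dim(F)$ be the dimension of its affine hull. Following [9], the *degeneracy degree* of $F$ is

$$\sigma(F,P)=b(F,P)+\dim(F)-n .$$

For any primal-dual pair, $P$ and $D$ denote the two constraint collections, and $F_P$ and $F_D$ the two sets of optimal solutions.

## 3. Degeneracy degrees and dimensions

It is convenient to treat sign restrictions like all other inequalities. We therefore begin with the pair

$$\max\{c^Tx \mid Ax\le b\},\qquad \min\{b^Ty \mid A^Ty=c;\ y\ge0\}, \tag{1}$$

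in which $A$ has rows $a_1^T,\dots,a_m^T$.

**Theorem 3.1** *If the primal model in (1) has an optimal solution, then so has the dual model, and $\dim(F_D)=\sigma(F_P,P)$.*

**Proof.** Choose $x^*\in F_P$ at which the number $k$ of binding constraints is smallest, and renumber so that these are the first $k$ constraints. Let $M$ be the matrix with rows $-c^T,a_1^T,\dots,a_k^T$, indexed by $0,\dots,k$, and put

$$W=\{u\in\mathbb R^{k+1}\mid M^Tu=0\}.$$

*Step 1: $\sigma(F_P,P)=\dim(W)-1$.*

Let $Md\le0$. For small $\varepsilon>0$, the point $x^*+\varepsilon d$ is feasible, satisfies the last $m-k$ constraints strictly, and has objective value at least $c^Tx^*$. So it is optimal and $c^Td=0$. By the minimality of $k$, the first $k$ constraints are all still binding there. Thus

$$Md\le 0\quad\Longrightarrow\quad Md=0\ \text{ and }\ x^*+\varepsilon d\in F_P\ \text{ for small }\varepsilon>0. \tag{2}$$

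Every $x\in F_P$ satisfies $M(x-x^*)\le0$, and hence $M(x-x^*)=0$. This gives $b(F_P,P)=k$ and, together with (2), shows that the affine hull of $F_P$ is $x^*+\ker M$. Therefore

$$\sigma(F_P,P)=k-\operatorname{rank}(M)=\dim(W)-1 .$$

*Step 2: $W$ contains a strictly positive vector.*

Let $\pi$ be the orthogonal projection of $\mathbb R^{k+1}$ onto $W$. Its kernel is the column space of $M$. Let $w$ be a shortest vector in the convex hull of the projected unit vectors $\pi e_0,\dots,\pi e_k$. Then $w=\pi p$ for some $p\ge0$ with $p\ne0$. If $w=0$, then $-p=Md$ for some $d$, contrary to (2). So $w\neq0$.

On $0\le t\le1$ the function $\|w+t(\pi e_i-w)\|^2$ is smallest at $t=0$, so $w^T(\pi e_i-w)\ge0$. Since $w\in W$, it follows that

$$w_i=w^Te_i=w^T\pi e_i\ge w^Tw>0,\qquad i=0,\dots,k .$$

*Step 3: $\dim(F_D)=\dim(W)-1$.*

Every dual feasible $y$ satisfies

$$b^Ty-c^Tx^*=\sum_{i>k}y_i\,(b_i-a_i^Tx^*)\ge0,$$

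with equality if and only if $y_i=0$ for all $i>k$. The dual feasible vectors with this property are precisely the vectors $(u_1,\dots,u_k,0,\dots,0)$ with $u$ in

$$U=\{u\in W\mid u_0=1;\ u\ge0\}.$$

Since $w/w_0\in U$, equality is attained, so $F_D$ is nonempty and is an affine copy of $U$. Since $w/w_0$ is strictly positive, $U$ contains a neighborhood of this point in the hyperplane $u_0=1$ of $W$. Hence $\dim(F_D)=\dim(W)-1$. □

As an illustration, consider

$$\max\{x_1\mid x_1+x_2\le1;\ x_1-x_2\le1;\ x_1\le1;\ x_3\le1;\ -x_3\le0\}.$$

Here $F_P$ is the segment from $(1,0,0)$ to $(1,0,1)$. We may take $x^*=(1,0,\frac12)$, so $k=3$ and $\sigma(F_P,P)=3+1-3=1$. The space $W$ is the plane of vectors $(2s+t,s,s,t)$, and Step 2 yields $w=\frac1{12}(3,1,1,1)$. The face $F_D$ is the segment of points $(s,s,1-2s,0,0)$ with $0\le s\le\frac12$. Implication (2) would fail at both optimal vertices, which is why $x^*$ is not taken to be a basic solution.

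The theorem of Tijssen and Sierksma now follows by rewriting the models. By a *general* LP-model we mean one with any mixture of inequalities and equalities, and of nonnegative, nonpositive and free variables. Its dual is formed by the usual rules.

**Theorem 3.2** *Let a canonical or general primal-dual pair of LP-models be given, one of which has an optimal solution. Then both have optimal solutions, and*

$$\dim(F_D)=\sigma(F_P,P),\qquad \dim(F_P)=\sigma(F_D,D).$$

**Proof.** The dual of the dual is the primal. So it suffices to assume $F_P\ne\emptyset$, and to prove $F_D\neq\emptyset$ and the first identity.

Suppose first that $P$ has no equalities, as in the canonical case. Write all constraints, including the sign restrictions, in the form (1). The multipliers of the sign restrictions are then the slack variables of the usual dual model. Hence the two dual feasible regions correspond under an affine bijection that preserves the objective, and Theorem 3.1 applies.

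If $P$ has $e$ equalities, replace each by two opposite inequalities. This raises $\sigma(F_P,P)$ by $e$. In the dual model, each of $e$ free variables is replaced by a difference of two nonnegative ones. The new dual optimal face maps linearly onto $F_D$, and every fiber is a translate of an $e$-dimensional orthant. So $F_D$ is nonempty, and the dimension of the dual optimal face is also raised by $e$. □

The canonical case is Theorem 4.2 of [9]. The general case is stated there without proof, with a reference to work of Sierksma and Reay.

## 4. Balinski-Tucker Tableaus

A tableau $(t_{ij})$, with $0\le i\le m$ and $0\le j\le n$, represents a canonical pair by the equations

$$-f=t_{00}+\sum_{j=1}^n t_{0j}x_j,\qquad -x_{n+i}=t_{i0}+\sum_{j=1}^n t_{ij}x_j\quad(i=1,\dots,m),$$

$$-g=t_{00}+\sum_{i=1}^m t_{i0}y_{n+i},\qquad y_j=t_{0j}+\sum_{i=1}^m t_{ij}y_{n+i}\quad(j=1,\dots,n).$$

Here $f$ is maximized, $g$ is minimized, and the $m+n$ constraints of each model say that its $m+n$ variables are nonnegative. Passing to another tableau of the same pair is an affine change of coordinates, which affects neither dimensions nor numbers of binding constraints.

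A nonzero vector is *lexicographically positive* (*negative*) if its first nonzero entry is positive (negative). A *Balinski-Tucker Tableau* with parameters $q$ and $r$ has the following properties.

1. $t_{ij}=0$ whenever $i\le q$ and $j\le r$.
2. $(t_{i0},\dots,t_{ir})$ is lexicographically negative for each $i>q$.
3. $(t_{0j},\dots,t_{qj})$ is lexicographically positive for each $j>r$.

In [9] the rows and columns are also sorted, but we do not need this. The next result is Theorem 4.1 of [9].

**Theorem 4.1** *If a canonical pair is represented by a Balinski-Tucker Tableau with parameters $q$ and $r$, then*

$$\dim(F_P)=\sigma(F_D,D)=r,\qquad \dim(F_D)=\sigma(F_P,P)=q.$$

**Proof.** Put $x_j=\varepsilon^j$ for $1\le j\le r$, and $x_j=0$ for $r<j\le n$. For small $\varepsilon>0$, properties 1 and 2 give $f=0$, $x_{n+i}=0$ for $1\le i\le q$, and $x_{n+i}>0$ for $i>q$. This point is optimal, because all $t_{0j}\ge0$. Exactly $n-r+q$ constraints are binding at it, so $b(F_P,P)\le n-r+q$. In the same way, properties 1 and 3 give $b(F_D,D)\le m-q+r$.

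Adding the two identities of Theorem 3.2 yields

$$b(F_P,P)+b(F_D,D)=m+n, \tag{3}$$

so both bounds are attained. Every constraint binding at our point is therefore binding on $F_P$. In particular, $x_{r+1}=\dots=x_n=0$ on $F_P$. On the other hand, all sufficiently small changes of $x_1,\dots,x_r$ keep the point feasible with $f=0$. Hence $\dim(F_P)=r$. Symmetrically, $\dim(F_D)=q$. The degeneracy degrees now follow from Theorem 3.2. □

## 5. Strict complementarity and earlier proofs

We first explain why quoting strict complementarity only moves the difficulty elsewhere. A canonical pair has $m+n$ complementary pairs of variables. By ordinary complementary slackness, at least one member of each vanishes on its whole optimal face. Identity (3) says that exactly one does, and averaging optimal solutions then gives a strictly complementary pair. So any proof of Theorem 3.2 essentially proves the theorem of Goldman & Tucker [3], and proofs should be compared with that part included.

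In Tijssen & Sierksma [9] the argument has four stages. An optimal tableau is reached by finitely many pivots. The construction of Balinski & Tucker [2] then brings it into lexicographic form and supplies a strictly complementary pair. Next, an induction over the rows identifies the variables that vanish on the optimal faces. Finally, the constraints are counted. Section 3 uses none of the first three stages. The powers of $\varepsilon$ in Section 4 are the standard way of reading lexicographic signs.

In Guenin & Tunçel [4, Section 6.3] the affine hull of the dual optimal face is described by means of the strict complementarity theorem. Their description corresponds to our Step 3. Followed by a rank count, it is the shortest earlier route to Theorem 3.1 that we know. The usual proof of the theorem it quotes (see Schrijver [7, Chapter 7]) establishes Farkas' Lemma, deduces strong duality, applies duality again for each constraint, and averages the resulting solutions. In Section 3 a single shortest vector closes the duality gap and makes all $k$ multipliers positive at once. That vector exists by compactness, so there is no need to prove that finitely generated cones are closed.

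In von Stengel [10, Theorem 6 and Proposition 10], which builds on Adler [1], strict complementarity is derived from Gordan's theorem. The variables of a homogeneous system that can be positive are singled out and eliminated, which gives Tucker's theorem. That theorem is applied to a skew-symmetric system containing both models, after which the homogenizing variable must be shown to be positive. This is the argument closest to ours, and our choice of $x^*$ is the same idea of maximal support. Making the choice directly on $F_P$ removes the elimination, the skew-symmetric system and the homogenizing variable.

In Stiemke [8] it is proved that if $Md\le0$ implies $Md=0$, then $M^Tu=0$ has a strictly positive solution. Step 2 is a full proof of this fact by the classical nearest-point argument. Minimizing $\|\pi p\|$ over the unit simplex also underlies the von Neumann scheme in projection and rescaling algorithms; see Peña & Soheili [6, Section 2.2]. A different way of avoiding Farkas' Lemma, by perturbation, is used for the ordinary optimality conditions in Forsgren & Wright [5].

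The theorems above and these separate devices are thus not new. The contribution is the proof assembled from them. With the objective included as a row of $M$, the single implication (2) identifies the binding constraints, determines the affine hull of $F_P$, and shows that $w\neq0$. Both sides of the identity can then be read from the same space $W$.

## 6. Conclusions

For real LP-models with optimal solutions, the duality between degeneracy degrees and dimensions follows from one minimal choice, one shortest vector, and the rank-nullity formula. No assumption on rank, boundedness or the existence of vertices is needed. The formulas for a given Balinski-Tucker Tableau, from which the theorem was first obtained, become consequences of it. The proof is not algorithmic: constructing such a tableau from a strictly complementary pair is a separate result of [9], which is neither used nor reproved here.
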